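# Planning with Any Partial Program Costs as Much as Its Smallest Flat Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the reduction theorem for hierarchies of abstract machines. Prior knowledge is given as an arbitrary program that governs some of an agent's decisions and may use recursion, coin tosses and subgoal bonuses. If its smallest equivalent flat machine has $N$ states, then an optimal policy in an environment of size $m$ can be found in about $Nm$ steps. We show, for every program separately, that exact planning cannot be done essentially faster. The bound holds for general algorithms under the strong exponential time hypothesis, and for linear and dynamic programs with no hypothesis. Under a related hypothesis, prior knowledge permits efficient exact planning in all environments if and only if it is equivalent to a small flat machine.

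## 1 Introduction

Much of what a designer knows about a task concerns the order in which things should be done. Parr and Russell [22] expressed such knowledge as a *hierarchical abstract machine* (HAM), a partial program whose open choices are left to the agent. They showed that a HAM and a Markov decision process (MDP) together induce a new MDP, and that only its choice points matter. Programmable agents [3] and reward machines [25] rest on the same product construction.

The construction discards the structure that makes a program short. A subroutine with several callers is copied for each of them, and the induced MDP can be exponentially larger than the program. In deterministic worlds this expansion can often be avoided, and the resulting success of hierarchical planners was the motivation for HAMs. It is therefore natural to ask which programs can be exploited *without* expansion when the world is uncertain. Worst-case hardness results do not settle this. They exhibit some hard programs and leave room for others that are easy because they are modular, monotone or additive.

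We show that, for exact planning, no such programs exist. The setting is one of transfer: the program is fixed, and it must be usable in any environment, including environments with further decisions about which it says nothing.

After defining environments and programs, we prove the following results. **1)** A small environment, built without seeing the program, can identify the program's state up to equivalence and evaluate any Boolean circuit on the result. **2)** Planning with *any* program that has $N$ inequivalent states is therefore as hard as satisfiability on $\log N-4$ variables. **3)** Under standard hypotheses, the product construction is optimal for every program, and the tractable programs are exactly those with small flat machines. **4)** Unconditionally, and again for every program, there are environments in which no linear or dynamic program is much smaller than the Bellman equations of the product.

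## 2 Markov Decision Processes

We consider episodic MDPs in which the aim is to maximize expected total reward. Logarithms are to base 2. Fix a horizon $n$, a set $A$ of *actions* and a set $O$ of *observations*.

An *environment* $M$ is a finite acyclic MDP with a start state and a terminal state $\bot$. Each transition has a probability and a reward. The nonterminal states are of two types:

- At a **governed** state the action set is $A$, and each transition carries an observation from $O$. These are the decisions to which the prior knowledge applies.
- At a **free** state there is an arbitrary nonempty finite set of actions. The prior knowledge neither restricts nor notices these decisions.

No path may contain more than $n$ governed states.

The *size* $m$ of an environment is its number of states and transitions. It has *precision* $d$ if paths have at most $d$ steps, probabilities are multiples of $2^{-d}$, and rewards are integers of magnitude at most $2^d$.

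## 3 Partial programs and flat machines

We describe a program by its configurations, so that nothing depends on a programming language. A *program* $H$ has disjoint sets of configurations $Q_0=\{q_0\},Q_1,\dots,Q_n$. Each $q\in Q_j$ with $j<n$ has a nonempty set $A(q)\subseteq A$ of *permitted* actions. For each $a\in A(q)$ and $o\in O$, it also has

- an integer *bonus* $g(q,a,o)$ of magnitude less than $2^b$, and
- a distribution $\tau(\cdot\mid q,a,o)$ on $Q_{j+1}$, with at most $D$ outcomes and with probabilities that are multiples of $2^{-b}$.

We keep only configurations that can be reached from $q_0$ with positive probability under some permitted actions and some observations.

The *format* of $H$ is $(n,A,O,D,b)$, and we write $p=n+|A|+|O|+D+b$. There are at most $(n+1)(|A||O|D)^n\le 2^{p^2}$ configurations.

Any rule that specifies the permitted actions after each history is a program. So is any bounded integer reward that depends on the history. A HAM, with or without shared or recursive calls, is a program whose configuration is its call stack and whose bonuses are zero.¹

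The *induced* MDP $H\circ M$ has states $(s,q)$, both components visible to the agent. At a free state, $q$ does not change. At a governed state, the agent chooses $a\in A(q)$ and the environment moves, emitting $o$. The agent receives the environment's reward plus $g(q,a,o)$, and the configuration moves according to $\tau$. We write $V(s,q)$ for the optimal value. It is defined for $q\in Q_j$ whenever no path from $s$ contains more than $n-j$ governed states. By *planning* we mean finding an optimal first action in $H\circ M$.

Configurations are compared by probabilistic bisimulation [18, 12]. All members of $Q_n$ are equivalent. Two members of $Q_j$, $j<n$, are equivalent if they permit the same actions, pay the same bonuses, and give the same probability to each class of $Q_{j+1}$ after each permitted action and observation. Let $N(H)$ be the total number of classes. The classes are the choice states of a one-level machine, which we call the *flat machine* of $H$.

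**Lemma 1** Given the flat machine, an optimal policy for $H\circ M$ can be found with $O(N(H)\,mD)$ arithmetic operations on numbers of $\mathrm{poly}(p,d)$ bits.

**Proof** By backward induction, $V(s,q)$ depends on $q$ only through its class. The induction examines each pair of a class and a transition once, summing over at most $D$ successor classes. Every value is a multiple of $2^{-d^2-nb}$ and has magnitude at most $d2^d+n2^b$. □

As a running example, take the *retracing hierarchy* with $k$ levels. Machine 0 stops. Machine $i$ chooses left or right, makes that move, calls machine $i-1$, and then makes the opposite move. The hierarchy has $O(k)$ states, but $N\ge 2^k$, because the first $k$ moves determine the last $k$. In a deterministic environment this does no harm. We can tabulate, for each machine and each pair of environment states, the best reward with which the machine gets from one to the other. This takes time polynomial in $k$ and $m$.

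## 4 Computing inside the induced MDP

An environment cannot read the program's configuration. It can, however, offer the agent two futures whose values depend on the configuration. We use differences of such values as the wires of a circuit.

A pair of environment states $(s^+,s^-)$ *represents* a function $f:Q_j\to\mathbb Z$ with *scale* $e$ if

$$V(s^+,q)-V(s^-,q)=2^{-e}f(q)\qquad\text{for all }q\in Q_j .$$

For $f:Q_{j+1}\to\mathbb Z$, define an integer-valued function on $Q_j$ by

$$(E_{a,o}f)(q)=\begin{cases}2^b\sum_{q'}\tau(q'\mid q,a,o)f(q')&\text{if }a\in A(q),\\[2pt] 0&\text{otherwise.}\end{cases}$$

For $j<n$, define also

$$U_{a,o}(q)=\begin{cases}3\cdot2^b+g(q,a,o)&\text{if }a\in A(q),\\[2pt] 2^b+\max_{a'\in A(q)}g(q,a',o)&\text{otherwise.}\end{cases}$$

Then $0<U_{a,o}<2^{b+2}$. The value $U_{a,o}(q)$ exceeds $2^{b+1}$ exactly when $a$ is permitted, and in that case it determines the bonus.

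**Lemma 2** The constant 1 and the functions $U_{a,o}$ can be represented. From represented functions, we can represent any integer combination $\sum_i c_if_i$, the function $\max(f,0)$, and the function $E_{a,o}f$. Each construction adds at most two states and depends on $H$ only through its format.

**Proof** Rewards not mentioned are zero. Every step we create has nonnegative reward, bonus included, so all values are nonnegative.

For the constant, pair $\bot$ with a free state that pays 1 and moves to $\bot$.

For a combination, let $(s_i^+,s_i^-)$ represent $f_i$ with scale $e_i$. Put $e=\max_ie_i+\lceil\log\sum_i|c_i|\rceil$. Create free states $s^+$ and $s^-$ with one action each. With probability $|c_i|2^{e_i-e}$, the state $s^\pm$ moves to $s_i^\pm$ if $c_i>0$ and to $s_i^\mp$ if $c_i<0$. These probabilities sum to at most 1, and the remainder goes to $\bot$. The difference in value is $2^{-e}\sum_ic_if_i$.

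For $\max(f,0)$, create a free state that offers a choice between moving to $s^+$ and moving to $s^-$, and pair it with $s^-$. The scale is unchanged.

For the last two cases, let $G_{a,o}[s]$ be a governed state in which every action emits $o$. Action $a$ pays $3\cdot2^b$ and moves to $s$. Every other action pays $2^b$ and moves to $\bot$. With bonuses included, $a$ is worth more than $2^{b+1}$ and every other action is worth less, so the agent takes $a$ whenever it may. Hence

$$V(G_{a,o}[s],q)=U_{a,o}(q)+\mathbf 1[a\in A(q)]\sum_{q'}\tau(q'\mid q,a,o)V(s,q').$$

It follows that $(G_{a,o}[\bot],\bot)$ represents $U_{a,o}$ with scale 0. If $(s^+,s^-)$ represents $f$ on $Q_{j+1}$ with scale $e$, then $(G_{a,o}[s^+],G_{a,o}[s^-])$ represents $E_{a,o}f$ on $Q_j$ with scale $e+b$. □

Pairs are reused, never copied. An operation therefore adds $O(1)$ to the size for each argument, or $O(|A|)$ if it creates governed states. If operations are nested $h$ deep and $\sum_i|c_i|\le2^L$ in each combination, then the precision is $O(h(L+b+1))$.

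**Lemma 3** If a represented function takes values in $[0,2^L)$, then its binary digits can be represented with $O(L)$ operations. A Boolean gate on represented bits takes $O(1)$ operations.

**Proof** The leading digit of $f$ is

$$\max(f-2^{L-1}+1,0)-\max(f-2^{L-1},0).$$

Subtract $2^{L-1}$ times this digit from $f$ and repeat. For bits, NOT is $1-x$ and AND is $\max(x+y-1,0)$. □

These operations suffice to give each class a short name. Put $\ell=2p^2+4$.

**Lemma 4** Given only a format, a randomized procedure builds in time $\mathrm{poly}(p)$ pairs that represent the bits of functions $\varphi_j:Q_j\to\{0,1\}^\ell$, for $0\le j\le n$. For each program of that format, the following holds with probability at least $15/16$: for all $j$, two members of $Q_j$ have the same value of $\varphi_j$ if and only if they are equivalent.

**Proof** Call $\varphi_j$ *exact* if it has the stated property. The function $\varphi_n=0$, whose bits are represented by $(\bot,\bot)$, is exact.

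Given $\varphi_{j+1}$, read it as an integer. Represent its powers $\varphi_{j+1}^{\,t}$, for $1\le t<2D$, by computing their digits with a circuit and recombining them. Define the *signature* $\sigma_j(q)$ as the list of numbers

$$U_{a,o}(q),\qquad (E_{a,o}\varphi_{j+1}^{\,t})(q)\qquad(a\in A,\ o\in O,\ 1\le t<2D).$$

Write each with $b+2D\ell$ binary digits. Lemmas 2 and 3 represent all these digits.

Suppose that $\varphi_{j+1}$ is exact. Equivalent configurations then have equal signatures. Conversely, suppose $\sigma_j(q)=\sigma_j(q')$. The numbers $U_{a,o}$ show that $q$ and $q'$ permit the same actions and pay the same bonuses. For each permitted $a$ and each $o$, the two distributions of $\varphi_{j+1}$ at the next configuration have the same moments of orders $0,\dots,2D-1$. Their difference is supported on at most $2D$ distinct integers. A Vandermonde matrix on distinct points is nonsingular, so the difference is zero. Thus $q$ and $q'$ are equivalent.

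To keep the names from growing, set $\varphi_j=R_j\sigma_j$, where $R_j$ is a fresh uniformly random matrix over $\mathbb F_2$ with $\ell$ rows. Two distinct signatures collide with probability $2^{-\ell}$. Summing over $j$ the probability that exactness first fails at level $j$ gives at most $2^{-\ell}\sum_j|Q_j|^2\le1/16$.

Each level uses $\mathrm{poly}(p)$ operations with coefficients of $\mathrm{poly}(p)$ bits. The size, precision and construction time are therefore $\mathrm{poly}(p)$. □

## 5 The cost of solving the induced MDP

We can now make the classes of a program stand for the assignments to a circuit.

**Theorem 1** There is a randomized algorithm with the following behavior. Its input is a format and a Boolean circuit $C$ of fan-in two, with $k$ inputs, $c$ gates and depth $h$. In time $c\cdot\mathrm{poly}(p,k,h,\log c)$ it outputs an environment of size $O(nc)+\mathrm{poly}(p,k)$ and precision $\mathrm{poly}(p,k,h)$, whose start state has two actions, *yes* and *no*. For **every** program $H$ of that format:

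- if $C$ is unsatisfiable, then *no* is the only optimal first action;
- if $C$ is satisfiable and $N(H)\ge2^{k+4}$, then with probability at least $7/8$, *yes* is the only optimal first action.

**Proof** Apply Lemma 4. Independently choose a uniformly random affine map $\psi$ over $\mathbb F_2$ from binary encodings of pairs $(j,\varphi_j)$ to $\{0,1\}^k$. For $q\in Q_j$, put $z(q)=\psi(j,\varphi_j(q))$. Using one copy of $C$ per level, represent

$$f_n=C\circ z,\qquad f_j=C\circ z+\sum_{a,o}E_{a,o}f_{j+1}\quad(j<n).$$

These functions take nonnegative integer values. By induction, $f_j(q)>0$ exactly when $C(z(q'))=1$ for some $q'$ reachable from $q$, including $q$ itself.

Let $(s^+,s^-)$ represent $2f_0-1$. The start state is free, with *yes* leading to $s^+$ and *no* to $s^-$. Since every configuration is reachable from $q_0$, *yes* is strictly better if some configuration satisfies $C(z(q))=1$, and *no* is strictly better otherwise. This proves the first claim. The bounds on size, precision and time follow from the accounting after Lemma 2.

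For the second claim, fix an assignment $z^*$ that satisfies $C$, and condition on all the $\varphi_j$ being exact. The $N(H)$ classes then receive uniform, pairwise independent values of $z$. The number of classes that receive $z^*$ has mean $\mu\ge16$ and variance at most $\mu$. By Chebyshev's inequality it is zero with probability at most $1/\mu\le 1/16$. The total failure probability is at most $1/8$. □

The reduction never inspects the program, so it does not matter how the program is written. In particular, if $p=\mathrm{poly}(n)$ and $N\ge 2^{n^{\Omega(1)}}$, planning is NP-hard under randomized reductions.

For a sharp bound we use the *strong exponential time hypothesis* (SETH) [15] in its randomized form. It states that there is no $\lambda<1$ such that, for every fixed clause width, satisfiability on $v$ variables can be decided with bounded error in time $O(2^{\lambda v})$.

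**Corollary 1** Let $H_1,H_2,\dots$ be any programs with $N(H_k)\ge2^k$, whose formats have $p_k=2^{o(k)}$ and can be computed from $k$ in time $2^{o(k)}$. Assume SETH, and let $\gamma,\delta>0$. Then no randomized algorithm, given $k$ and an environment of size at most $2^{\gamma k}$ and precision $\mathrm{poly}(p_k)$, plans for $H_k$ with success probability $2/3$ in time $O(2^{(1+\gamma-\delta)k})$.

**Proof** We may assume $\delta<\min(1,\gamma)$. Choose a rational $\gamma'$ with $\gamma-\delta<\gamma'<\gamma$. Given a formula of fixed clause width on $v$ variables, take the least $k$ with $k-4+\lfloor\gamma'k\rfloor\ge v$.

Let $C$ take the first $k-4$ variables as inputs and compute the OR of the formula over all settings of the remaining variables. It has $2^{\gamma'k+o(k)}$ gates and depth $O(k)$. Since $k\le p_k^2$, the environment of Theorem 1 meets the bounds on size and precision for large $k$, and it is built in time $2^{\gamma'k+o(k)}$.

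The planner would then decide the formula correctly with probability at least $7/12$ in time $O(2^{\lambda v})$, where $\lambda=(1+\gamma-\delta)/(1+\gamma')<1$. This contradicts SETH. □

Thus the product $Nm$ in Lemma 1 is optimal at every polynomial ratio between $N$ and $m$. Taking $\gamma$ small also excludes time $N^{1-\delta}\mathrm{poly}(p,m,d)$. The retracing hierarchy, which was easy in deterministic environments, needs essentially $2^km$ steps in stochastic ones. So does a program that pays a bonus once $k$ given subgoals have all been observed.

The next result allows unlimited preprocessing of the program. Say that a family of programs is *tractable* if, for each member and each $m$ and $d$, some Boolean circuit of size $\mathrm{poly}(p,m,d)$ plans in all environments of that size and precision. The polynomial must be the same for the whole family.

**Corollary 2** Assume that for some $\delta>0$ and all large $k$, circuits for 3-SAT on $k$ variables need size $2^{\delta k}$. Then a family of programs is tractable if and only if $N(H)\le\mathrm{poly}(p)$ throughout the family.

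**Proof** If $N(H)\le\mathrm{poly}(p)$, build the flat machine into the algorithm of Lemma 1.

Conversely, let $H$ belong to a tractable family. We may assume that $N(H)$ exceeds any fixed constant. Put $k=\lfloor\log N(H)\rfloor-4\le p^2$. Theorem 1 and the planning circuit give a randomized circuit of size $\mathrm{poly}(p)$ for 3-SAT on $k$ variables. There are only $2^{O(k^3)}$ formulas, so after $O(k^3)$ repetitions some fixed choice of the random bits is correct on all of them [2]. Hence $2^{\delta k}\le\mathrm{poly}(p)$, which gives $N(H)\le\mathrm{poly}(p)$. □

## 6 Linear and dynamic programming

For linear and dynamic programs, the complexity hypotheses can be removed. Fix $H$ and everything about $M$ except its vector $r$ of transition rewards, which now ranges over the reals.

A *linear program for* $(H,M)$ is a system of linear equations and inequalities in $r$, a variable $v$, and any auxiliary variables, such that for every $r$ the least feasible $v$ is the optimal value of $H\circ M$. Its coefficients may depend arbitrarily on $H$ and on the transition probabilities. The Bellman inequalities for the flat machine form such a system, with $O(Nm)$ inequalities.

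This definition covers any dynamic program that starts from affine functions of $r$ and proceeds by a fixed sequence of maxima and nonnegative linear combinations, whatever its subproblems may be (cf. [20]). Replace each step $x=\max(y,y')$ by $x\ge y$ and $x\ge y'$, and each combination by an equation. By monotonicity, the least feasible output is the computed one.

We need one combinatorial fact. Let $K\ge2$ be a power of two, and let $\mathcal S$ be the family of $K/2$-element subsets of $[K]$. For $z\in[K]^t$ and $S\in\mathcal S^t$, put

$$\Delta(z,S)=|\{i:z_i\notin S_i\}|.$$

Let $\mu_t$ be the uniform distribution on pairs with $\Delta=0$. Call a rectangle $X\times Y\subseteq[K]^t\times\mathcal S^t$ *clean* if it contains no pair with $\Delta=1$.

**Lemma 5** Every clean rectangle has $\mu_t$-probability at most $\big((2\log K+2)/K\big)^t$.

**Proof** We use induction on $t$, the case $t=0$ being trivial. For $z'\in[K]^{t-1}$ and $S'\in\mathcal S^{t-1}$, let

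$$X(z')=\{u:(z',u)\in X\},\qquad Y(S')=\{T:(S',T)\in Y\}.$$

For $I\subseteq[K]$, define the rectangle

$$\mathcal R(I)=\{z':X(z')\cap I\neq\emptyset\}\times\{S':\text{some }T\in Y(S')\text{ contains }I\}.$$

Each pair in $\mathcal R(I)$ extends to a pair in $X\times Y$ with the same value of $\Delta$. Hence $\mathcal R(I)$ is clean.

Fix $(z',S')$ with $\Delta=0$. Put $x=|X(z')|$ and $y=|Y(S')|/|\mathcal S|$, and suppose both are positive. Since $X\times Y$ is clean, every member of $Y(S')$ contains $X(z')$. Therefore $y\le2^{-x}$, and the conditional probability of $X\times Y$ given $(z',S')$ is $2xy/K$. Either $x\le\log K$ or $y<1/K$, so

$$\frac{2xy}{K}\le\frac{2\log K}{K}\,y+\frac2K\cdot\frac xK .$$

Here $y$ is the probability that $(z',S')\in\mathcal R(T)$ for a uniform $T\in\mathcal S$. Likewise, $x/K$ is the probability that $(z',S')\in\mathcal R(\{u\})$ for a uniform $u\in[K]$. Pairs with $x=0$ or $y=0$ contribute nothing to $\mu_t(X\times Y)$. Averaging over $(z',S')$ gives

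$$\mu_t(X\times Y)\le\frac{2\log K}{K}\,\mathbb E_T\,\mu_{t-1}(\mathcal R(T))+\frac2K\,\mathbb E_u\,\mu_{t-1}(\mathcal R(\{u\})).$$

The induction hypothesis completes the proof. □

**Theorem 2** Let $H$ be any program, and put $W=N(H)/(n+1)$. For every integer $\rho\ge1$ there is an environment $M$ of size $\rho\cdot\mathrm{poly}(p)$ such that every linear program for $(H,M)$ has at least $\rho W^{1-o(1)}-1$ inequalities. The term $o(1)$ depends only on $W$ and tends to zero as $W\to\infty$.

**Proof** Assume that $W$ is large, and first take $\rho=1$. Let $K$ be the largest power of two not exceeding $\log W$. Let $t$ be the largest integer with $K^t\le W/2$. Both are at most $p^2$.

*Names.* Choose a level $j$ with at least $W$ classes, and fix an exact $\varphi_j$ from Lemma 4. Apply to $\varphi_j$ a random affine map over $\mathbb F_2$ with $t\log K$ output bits, giving $z(q)\in[K]^t$. As in Theorem 1, each value is missed with probability at most $K^t/W\le1/2$. Fix a map for which $Z=z(Q_j)$ contains at least half of $[K]^t$.

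*Claims.* A *claim* is a tuple $\alpha=(i,i',u,u')\in[t]^2\times[K]^2$. Let $f_\alpha(q)$ be 1 if $z_i(q)=u$ and $z_{i'}(q)=u'$, and 0 otherwise. Add one more index $*$, with $f_*=1$.

Represent all these functions by pairs $(s_\alpha^+,s_\alpha^-)$ with a common scale. A scale can be increased by putting the same chance of termination before both members of a pair. Let $X_\alpha$ be a free state with one action, which draws an index $\beta$ uniformly and moves to $s_\beta^+$ if $\beta=\alpha$ and to $s_\beta^-$ otherwise. Then

$$V(X_\alpha,q)=B(q)+\kappa f_\alpha(q),$$

where $B(q)$ is the average of the values $V(s_\beta^-,q)$, and $\kappa>0$ is a constant.

*The environment.* Create a free state $Y_j$ with actions *pass* and *play*. Passing leads to $X_*$. Playing draws $(i,i')$ uniformly and leads to a free state where the agent chooses $(u,u')$ and moves to $X_{(i,i',u,u')}$. A true claim is strictly better than a false one, and playing truthfully is worth exactly as much as passing.

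For $i<j$, let $Y_i$ be a free state that moves to $G_{a,o}[Y_{i+1}]$ with $(a,o)$ uniform. Start at $Y_0$. Taking the requested action whenever it is permitted is optimal, and doing so reaches $(Y_j,q)$ with positive probability for every $q\in Q_j$. The environment has size $\mathrm{poly}(p)$. Let $r_0$ be its reward vector and $V_0$ its optimal value.

*Perturbed rewards.* For $S\in\mathcal S^t$, put $\theta_i(u)=t\cdot\mathbf 1[u\notin S_i]-1$. Obtain $r_S$ from $r_0$ by adding $-\eta\,\theta_i(u)\theta_{i'}(u')$ to the reward for making the claim $(i,i',u,u')$. The average of $\theta_i(z_i)$ over $i$ is $\Delta(z,S)-1$. Truthful play at $q$ therefore has expected additional reward

$$-\eta\,(\Delta(z(q),S)-1)^2\le0 .$$

There are finitely many deterministic policies and finitely many $S$. We can thus fix $\eta>0$ so small that every deterministic policy that is suboptimal under $r_0$ stays below $V_0$ under every $r_S$. A policy that is optimal under $r_0$ makes only true claims, with probability 1, so it cannot gain. Always passing loses nothing. Hence the optimal value under each $r_S$ is $V_0$.

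For $z\in Z$, let $\pi_z$ be a policy that is optimal under $r_0$ and plays exactly when $z(q)=z$. It plays with some probability $P_z>0$. Its value $J_z(r)$ is affine in $r$, and

$$V_0-J_z(r_S)=\eta P_z(\Delta(z,S)-1)^2. \tag{1}$$

*Counting inequalities.* Take a linear program for $(H,M)$ with $F$ inequalities. The affine function $v-J_z(r)$ is nonnegative on its feasible set. By Farkas' lemma, it equals there a nonnegative constant plus a nonnegative combination of the $F$ slacks. For each $S$, evaluate this identity at a feasible point with $r=r_S$ and $v=V_0$. This writes the matrix (1) as a sum of $F+1$ nonnegative matrices of rank at most one.

The supports of these matrices are clean rectangles. Together they cover all pairs with $z\in Z$ and $\Delta=0$. Since $z$ is uniform under $\mu_t$, these pairs have probability at least $1/2$. Lemma 5 gives

$$F+1\ge\frac12\Big(\frac{K}{2\log K+2}\Big)^t\ge\frac{W}{4K}\cdot W^{-\log(2\log K+2)/\log K}=W^{1-o(1)} .$$

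For general $\rho$, begin with a uniform move into one of $\rho$ copies of this environment. Use policies that play in one copy only, and reward vectors that perturb one copy only. The matrix (1) becomes block diagonal with $\rho$ blocks. Each rectangle in its support lies within one block, so the bound on $F+1$ is multiplied by $\rho$. □

The Bellman inequalities for these environments number $\rho N\cdot\mathrm{poly}(p)$. They are therefore the smallest formulation, up to a factor $N^{o(1)}\mathrm{poly}(p)$, whatever the program may be.

## 7 Related work

*Product constructions* were developed for history-dependent rewards by Bacchus, Boutilier and Grove [4], and for partial programs by Parr and Russell [22]. Thiébaux et al. [24] study how small an equivalent MDP can be made. Givan, Dean and Greig [12] minimize MDPs by bisimulation, and Lemma 1 is standard in view of their work. Minimality of a state space does not by itself limit an algorithm that never builds that space. Theorems 1 and 2 supply such limits.

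*Value decompositions* [9, 3, 19] and compositional model checking [26] avoid expansion by restricting the environment, weakening the notion of optimality, or approximating. Our results show that some such concession is needed for every program whose flat machine is large.

The closest *lower bounds* concern particular objectives or the worst case of a language. Etessami and Yannakakis [10] prove undecidability for recursive MDPs. Haase and Kiefer [14] prove hardness for budget objectives. Chatterjee et al. [7] give conditional lower bounds for coverage and sequential targets. We know of no earlier planning bound that applies to each program separately. The strategy of showing that every sufficiently large object contains a hard problem appears in mechanism design [21]. Jia et al. [16] ask a parallel question about the number of samples needed for each policy class.

Several ingredients of Sections 4 and 5 are borrowed. Tests and real-valued formulas that characterize bisimulation appear in [18] and [8]. Balaji et al. [5] simulate arithmetic programs with MDP values. Writing a piecewise linear network as a difference of convex ones follows [28], and digit extraction follows [6]. Repeated hashing of signatures resembles the simulation of color refinement in [1]. The hashing step in Theorem 1 is that of Goldwasser and Sipser [13].

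Section 6 uses the factorization method of Yannakakis [27] and the kind of squared slack matrix used by Fiorini et al. [11]. Lemma 5 adapts the induction of Kaibel and Weltge [17] to the lopsided form of set disjointness studied in [23].

## 8 Conclusions and future work

We have shown that one number, the size of the flat machine, determines the cost of exact planning with a partial program across environments. Sharing, recursion and factoring can shorten a program exponentially. In the worst environment, they save essentially nothing beyond the merging of equivalent configurations.

The results have three limits, and none can simply be dropped.

First, they concern exact planning. The two actions in Theorem 1 differ in value by at least $2^{-\mathrm{poly}(p,k,h)}$, so that theorem also covers methods whose cost is polynomial in $\log(1/\varepsilon)$. It does not cover fixed accuracy. A program that enters its complicated part with tiny probability has large $N$ but is easy to approximate.

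Second, the environments contain free decisions. Without them, a program that dictates every action leaves nothing to plan, however large $N$ is.

Third, the environment can tell which option the agent takes. A program that could secretly opt out of all its restrictions would be no harder than the unrestricted problem.

We have not determined what replaces $N$ in these three settings. The first seems the most important, since approximation is where the structure of a program can still make a large difference.

## Footnotes

¹ Each option at a choice state is treated as a member of $A$. This changes nothing when different options begin with different primitive actions. An internal random transition can be given a dummy action of its own.

## References

[1] A. Aamand, J. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In *NeurIPS*, 2022.

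[2] L. Adleman. Two theorems on random polynomial time. In *FOCS*, 1978.

[3] D. Andre and S. Russell. State abstraction for programmable reinforcement learning agents. In *AAAI*, 2002.

[4] F. Bacchus, C. Boutilier, and A. Grove. Rewarding behaviors. In *AAAI*, 1996.

[5] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019.

[6] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

[7] K. Chatterjee, W. Dvořák, M. Henzinger, and A. Svozil. Algorithms and conditional lower bounds for planning problems. In *ICAPS*, 2018.

[8] J. Desharnais, V. Gupta, R. Jagadeesan, and P. Panangaden. Metrics for labelled Markov processes. *Theoretical Computer Science*, 318(3), 2004.

[9] T. G. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research*, 13, 2000.

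[10] K. Etessami and M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. *Journal of the ACM*, 62(2), 2015.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[12] R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147, 2003.

[13] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.

[14] C. Haase and S. Kiefer. The odds of staying on budget. In *ICALP*, 2015.

[15] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[16] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

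[17] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53, 2015.

[18] K. G. Larsen and A. Skou. Bisimulation through probabilistic testing. *Information and Computation*, 94(1), 1991.

[19] B. Marthi, S. Russell, and D. Andre. A compact, hierarchical Q-function decomposition. In *UAI*, 2006. arXiv:1206.6851.

[20] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1), 1990.

[21] C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. In *FOCS*, 2008.

[22] R. Parr and S. Russell. Reinforcement learning with hierarchies of machines. In *Advances in Neural Information Processing Systems 10*, 1998.

[23] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 40(3), 2011.

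[24] S. Thiébaux, C. Gretton, J. Slaney, D. Price, and F. Kabanza. Decision-theoretic planning with non-Markovian rewards. *Journal of Artificial Intelligence Research*, 25, 2006.

[25] R. Toro Icarte, T. Q. Klassen, R. Valenzano, and S. A. McIlraith. Reward machines: Exploiting reward function structure in reinforcement learning. *Journal of Artificial Intelligence Research*, 73, 2022.

[26] K. Watanabe, M. van der Vegt, I. Hasuo, J. Rot, and S. Junges. Pareto curves for compositionally model checking string diagrams of MDPs. In *TACAS*, 2024.

[27] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

[28] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In *ICML*, 2018.
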